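# On the detection of rank deficient matrices in complex Gaussian noise of unknown level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimax detection of an $n\times N$ matrix $\mathbf X$ of rank at most $r<n\le N$ from the observation $\mathbf X+\sigma\mathbf Z$. The entries of $\mathbf Z$ are i.i.d. $\mathcal N_c(0,1/N)$, the ratio $n/N$ tends to $c_0\in(0,1]$, and $\sigma$ is unknown. For fixed $r$, the detection threshold on $\lambda_1(\mathbf X)/\sigma$ is $c_0^{1/4}$. We determine how far this extends. The threshold is unchanged if and only if $n-r\gg n/\log n$ for square matrices, and if and only if $n-r=n^{1-o(1)}$ when $c_0<1$. For larger ranks we construct spikes above $c_0^{1/4}$ that no test detects consistently, and we compute the new threshold. When $r\to\infty$ and $r/n$ stays away from $1$, we also find the smallest detectable signal-to-noise ratio. Its exponent is a staircase function of $r/n$, with jumps at $1/2,2/3,3/4,\dots$ for square matrices. Away from the jumps we obtain the exact limiting risk.

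## I. Introduction

A basic task in array processing is to decide whether an $n\times N$ matrix $\mathbf Y$ is a pure noise $\sigma\mathbf Z$ or contains in addition a deterministic spike $\mathbf X$. When $n/N\to c_0$ and the rank of $\mathbf X$ is fixed, the answer depends on the largest singular value $\lambda_1(\mathbf X)$. Above $\sigma c_0^{1/4}$, a singular value of $\mathbf Y$ leaves the bulk [2], and this can be exploited without knowing $\sigma$ [4]. In the square case, Chevreuil and Loubaton [1] proved that no consistent test exists below this threshold, extending the rank one result of [3]. Limiting likelihood ratios and optimal tests for fixed rank models are studied in [5]–[8].

Less is known when the rank grows. If $\sigma$ is known, the energy detector is consistent as soon as $\|\mathbf X\|_F/\sigma\to\infty$ (see [9] for related minimax rates). If $\sigma$ is unknown, this detector is unavailable, and a spike of large rank may imitate the noise. The closest result known to us concerns vectors: Carpentier and Verzelen [10] found the detection rate under unknown variance when the sparsity is at most a small multiple of the dimension.

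In this paper the rank is any integer $1\le r<n$, and the noise is complex Gaussian of unknown level. We give the minimax threshold on $\lambda_1(\mathbf X)/\sigma$ in closed form, and so identify the ranks for which the threshold of [1] remains the right one. Beyond these ranks, detection fails below a constant signal-to-noise ratio, an "SNR wall" in the terminology of [11]. We locate this wall exactly. When $r\to\infty$ and $\limsup r/n<1$ there is no wall, but the detection rate goes through infinitely many phase transitions.

As in [1], [3], our lower bounds rest on the second-order moment of the likelihood ratio under random rotations. We replace the large deviation analysis of [1] by a determinantal formula valid for every rank. The resulting estimate also concerns the mixing of the Dyson–Laguerre process. The bounds of [12] for this process apply at times of order $\log n$, whereas we need bounded times as well. Moment matching is a classical source of lower bounds [13], and our extremal spectra come from the classical moment problem [14].

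## II. Model, notation, assumptions

We observe $\mathbf Y=\mathbf X+\sigma\mathbf Z\in\mathbb C^{n\times N}$, where $\mathbf Z$ has i.i.d. $\mathcal N_c(0,1/N)$ entries, $n\le N$, and $c=n/N\to c_0\in(0,1]$. All quantities may depend on $n$, and all statements hold along subsequences. The letter $C$ denotes constants independent of $n$, and $\Phi$ is the standard normal distribution function.

The hypothesis $\mathcal H_0$ is $\mathbf X=0$, with $\sigma>0$ arbitrary. The share of the signal in the total power is
$$t(\mathbf X,\sigma)=\frac{\|\mathbf X\|_F^2}{\|\mathbf X\|_F^2+n\sigma^2}.$$
For $1\le r<n$ we consider two alternatives:
$$\mathcal S(r,\lambda)=\{\operatorname{rank}\mathbf X\le r,\ \lambda_1(\mathbf X)\ge\lambda\sigma\},\qquad \mathcal E(r,\tau)=\{\operatorname{rank}\mathbf X\le r,\ t(\mathbf X,\sigma)\ge\tau\}.$$
The *risk* of an alternative is the infimum, over all tests, of the sum of the worst false alarm probability and the worst missed detection probability. The alternative is *detectable* if its risk tends to $0$.

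Put $d=n-r$ and $H_k=\sum_{j=0}^{k-1}c^{-j}$. The rank enters the results through the integer $h\ge1$ and the number $\theta\in[0,1)$ defined by
$$n/d=H_h+\theta c^{-h}.\tag{1}$$
For square matrices, these are the integer and fractional parts of $n/d$.

For a probability measure $\mu$ on $[0,\infty)$, let $M_\mu(x)=\int\frac{x}{x-a}\,d\mu(a)$. We write $\mu_{\mathbf A}$ for the empirical eigenvalue distribution of $\mathbf A\mathbf A^*$, and $M_{\mathbf A}=M_{\mu_{\mathbf A}}$. Let $\nu$ be the Marchenko–Pastur law of ratio $c$ and mean $1$. We parametrize the complement of its support by $|z|>1$:
$$x=x(z)=(1+\sqrt c\,z)(1+\sqrt c/z),\qquad M_\nu(x)=1+\frac1{\sqrt c\,z}.$$
Circles centered at $0$ are mapped to ellipses. The functions $U_j=(z^{j+1}-z^{-j-1})/(z-z^{-1})$ are polynomials in $x$, orthonormal for $a\,d\nu(a)$, and $|U_j|\le(j+1)|z|^j$. The orthonormal polynomials of $\nu$ are $\pi_j=U_j+\sqrt c\,U_{j-1}$ [15]. The leading coefficient of $\pi_j$ is $c^{-j/2}$, and $\pi_j(0)=(-1)^jc^{-j/2}$.

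## III. Expression of the second-order moment

Fix $t\in(0,1)$ and a matrix $\mathbf A$ with squared singular values $a_1,\dots,a_n$. Let $\mathcal L$ be the likelihood ratio of
$$\mathbf Y=\sqrt t\,\boldsymbol\Theta_1\mathbf A\boldsymbol\Theta_2+\sqrt{1-t}\,\mathbf Z$$
against $\mathbf Y=\mathbf Z$, where $\boldsymbol\Theta_1,\boldsymbol\Theta_2$ are independent Haar unitary matrices. We write $\mathbb E_0$ for the expectation when $\mathbf Y=\mathbf Z$.

Suppose that $\mathbb E_0[\mathcal L^2]$ is bounded. By the Cauchy–Schwarz inequality, a test with vanishing false alarm probability then has vanishing power. Hence neither of our alternatives is detectable if it contains $(\sqrt t\mathbf A,\sqrt{1-t})$.

Put $\alpha=N-n$. Let $\ell_k$ be the orthonormal Laguerre polynomials, with positive leading coefficients, for the probability density proportional to $x^\alpha e^{-Nx}$ on $(0,\infty)$. Norms of polynomials refer to this density. Let $P$ be the multiple of $\prod_i(x-a_i)$ with the same leading coefficient as $\ell_n$. We expand the remainder $V_p$ of $\ell_{n+p}$ modulo $P$, and define a matrix $\mathbf B$, by
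$$V_p=\sum_{q=0}^{n-1}b_{pq}\,\ell_{n-1-q},\qquad \mathbf B=\big(t^{p+q+1}b_{pq}\big)_{p\ge0,\ 0\le q<n}.$$

**Lemma 1.** $\mathbb E_0[\mathcal L^2]\le\det(\mathbf I+\mathbf B^T\mathbf B)$, *with equality if the $a_i$ are distinct.*

*Proof.* Both laws are bi-unitarily invariant, so $\mathcal L$ depends only on the eigenvalues $y_j$ of $\mathbf Y\mathbf Y^*$. For distinct $a_i$, their density is proportional to [16]
$$\prod_{i<j}(y_i-y_j)\ \det\Big[{}_0F_1\Big(\alpha+1;\frac{N^2ta_iy_j}{(1-t)^2}\Big)\Big]\prod_jy_j^\alpha e^{-Ny_j/(1-t)}.$$
The null density is proportional to $\prod_{i<j}(y_i-y_j)^2\prod_j y_j^\alpha e^{-Ny_j}$. The Hille–Hardy formula [17] states that
$$\sum_{k\ge0}t^k\ell_k(a)\ell_k(y)=(1-t)^{-\alpha-1}e^{-Nt(a+y)/(1-t)}\,{}_0F_1\Big(\alpha+1;\frac{N^2tay}{(1-t)^2}\Big).$$
Since $\ell_{n+p}(a_i)=V_p(a_i)$, the left side at $a=a_i$ is a linear combination of the $n$ functions $f_q=\ell_{n-1-q}+\sum_pB_{pq}\ell_{n+p}$. Hence, for some constant $\kappa$,
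$$\mathcal L=\kappa\,\frac{\det[f_q(y_j)]}{\det[\ell_{n-1-q}(y_j)]}.$$
Andréief's identity gives $\kappa=\mathbb E_0[\mathcal L]=1$. It also shows that $\mathbb E_0[\mathcal L^2]$ is the Gram determinant of the $f_q$, which is $\det(\mathbf I+\mathbf B^T\mathbf B)$.

For fixed $n$, the $b_{pq}$ are polynomials in the $a_i$. They grow subexponentially in $p$, locally uniformly, as $\ell_{n+p}$ does on compact subsets of $\mathbb C$. The determinant is therefore continuous in $\mathbf A$, and Fatou's lemma covers coinciding $a_i$. ∎

## IV. Results

**Theorem 2.** *Let $1\le r<n$, and assume that $n^{-1/(2h)}\to t_*\in[0,1]$. Put*
$$\lambda_*^2=\frac{(\sqrt{c_0}+t_*)(1+\sqrt{c_0}\,t_*)}{1-t_*}\in(0,\infty].$$
*For fixed $\lambda>0$ and $\tau\in(0,1)$:*

1. *$\mathcal S(r,\lambda)$ is detectable if $\lambda>\lambda_*$, and is not if $\lambda<\lambda_*$.*
2. *$\mathcal E(r,\tau)$ is detectable if $\tau>t_*$, and is not if $\tau<t_*$.*

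By passing to subsequences, we see that the threshold equals $c_0^{1/4}$ if and only if $h=o(\log n)$. The meaning of this condition depends on the shape of the matrix.

- If $N=n$ and $(n-r)\log n/n\to\delta$, then $t_*=e^{-\delta/2}$ and $\lambda_*=(1+t_*)/\sqrt{1-t_*}$. For $\delta=1$, the threshold is about $2.56$ instead of $1$.
- If $c_0<1$ and $n-r=n^{\kappa+o(1)}$, then $t_*=c_0^{1/(2-2\kappa)}$, understood as $0$ for $\kappa=1$. A single zero singular value is thus enough to keep the threshold finite.

The second result describes vanishing signal-to-noise ratios. Define
$$D_n(\tau)=\frac{n\,\tau^{2h}}{\sqrt{2h}}\cdot\frac{1-\theta+\tau}{\theta+\tau},$$
which is increasing in $\tau$.

**Theorem 3.** *Assume that $r\to\infty$ and $\limsup r/n<1$, and let $\tau=\tau_n\in(0,1)$.*

1. *$\mathcal E(r,\tau)$ is detectable if and only if $D_n(\tau)\to\infty$.*
2. *If $\tau=o(\theta(1-\theta))$ and $D_n(\tau)\to D\in(0,\infty)$, the risk of $\mathcal E(r,\tau)$ tends to $2\Phi(-D/2)$.*

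The exponent jumps at the points $r/n=1-1/H_k$. For square matrices, the critical orders of $\tau$ are the following.

| Rank | Critical $\tau$ |
|---|---|
| $1\ll r\ll n$ | $\sqrt r/n$ |
| $\lim r/n\in(0,\frac12)$ | $n^{-1/2}$ |
| $r/n=\frac12$ | $n^{-1/3}$ |
| $\lim r/n\in(\frac12,\frac23)$ | $n^{-1/4}$ |
| $r/n=\frac{k-1}k$, $k\ge2$ | $n^{-1/(2k-1)}$ |
| $\lim r/n\in(\frac{k-1}k,\frac k{k+1})$ | $n^{-1/(2k)}$ |

We do not treat real noise, the equality cases of Theorem 2, or the exact risk in the windows around the jumps. Section V proves the lower bounds, Section VI the upper bounds, and Section VII the exact risk.

## V. The lower bounds: spikes that imitate the noise

### A. A criterion for a bounded second-order moment

Let $\mathcal C_\rho$ denote the ellipse $\{x(z):|z|=\rho/t\}$. The next lemma is proved in the Appendix.

**Lemma 4.** *Let $\rho\in(0,1)$ and $t\to t_0<\rho\sqrt{c_0}$. Assume that $\|\mathbf A\|_F^2\le Cn$, that all the $a_i$ lie inside $\mathcal C_\rho$, and that $n|M_{\mathbf A}-M_\nu|\le C$ on $\mathcal C_\rho$. Then $\mathbb E_0[\mathcal L^2]$ is bounded.*

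*Assume moreover that $t_0=0$ and that $n(M_{\mathbf A}-M_\nu)(x(u/t))\to mu^{-k}$ uniformly on $|u|=\rho$, for some real $m$ and some integer $k\ge1$. Then $\limsup\mathbb E_0[\mathcal L^2]\le e^{m^2/k}$.*

### B. The least favorable spectra

We need laws that have a large atom at $0$ and share many moments with $\nu$. For $k\ge1$ and $\beta\in(0,1]$, let $\mathbf W$ be the $(k+1)\times k$ lower bidiagonal matrix with diagonal $(1,\dots,1)$ and subdiagonal $(\sqrt c,\dots,\sqrt c,\sqrt{c/\beta})$. Let $\nu_{k,\beta}$ be the spectral measure of $\mathbf W\mathbf W^T$ at the first basis vector.

**Lemma 5.** *The law $\nu_{k,\beta}$ has mean $1$, is carried by $[0,(1+\sqrt{c/\beta})^2]$, and gives mass $1/(H_k+\beta c^{-k})$ to $0$. With $\gamma=(1-\beta)/\beta$,*
$$M_{\nu_{k,\beta}}-M_\nu=\frac{z^{-2k}\,(1-z^{-2})\big(\gamma-\frac1{\sqrt c\,z}\big)}{1-z^{-2k-2}-\gamma\sqrt c\,z^{-1}(1-z^{-2k})}.\tag{2}$$

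*Proof.* The mean and the support are read from $\mathbf W$. The kernel of $\mathbf W^T$ is spanned by $(\pi_0(0),\dots,\pi_{k-1}(0),\sqrt\beta\,\pi_k(0))$, which gives the atom.

The matrix $\mathbf W\mathbf W^T$ is a truncation of the Jacobi matrix of $\nu$ in which the last off-diagonal entry is changed to $\sqrt{c/\beta}$ and the last diagonal entry to $c/\beta$. For a sequence $(u_j)$, put $\Lambda[u_j]=(x-c/\beta)u_k-(c/\beta)u_{k-1}$. Then
$$\det(x-\mathbf W\mathbf W^T)=\Lambda[c^{j/2}\pi_j]=x\,c^{k/2}(U_k-\gamma\sqrt c\,U_{k-1}).$$
The first cofactor is obtained by applying $\Lambda$ to the associated polynomials $g\cdot(c^{j/2}\pi_j-(\sqrt c/z)^j)$, where $g=M_\nu/x$. Finally,
$$-g\,\Lambda[(\sqrt c/z)^j]=c^{k/2}z^{-k}\Big(\gamma-\frac1{\sqrt c\,z}\Big).$$
Cramer's rule now gives (2). ∎

Let $\mathbf A_{k,\beta}$ have squared singular values $a_i=\min\{a\ge0:\nu_{k,\beta}([0,a])\ge i/n\}$. Its rank is at most $r$ whenever $H_k+\beta c^{-k}\le n/d$. The distribution function of the $a_i$ lies below that of $\nu_{k,\beta}$, and within $1/n$ of it. Hence, for $\mathbf A=\mathbf A_{k,\beta}$,
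$$n\le\|\mathbf A\|_F^2\le n+\frac4\beta,\qquad n|M_{\mathbf A}-M_{\nu_{k,\beta}}|(x)\le\int_0^{(1+\sqrt{c/\beta})^2}\frac{|x|\,da}{|x-a|^2}.\tag{3}$$
In particular, the pair $(\sqrt t\mathbf A,\sqrt{1-t})$ has signal share at least $t$.

### C. The lower bounds of Theorem 2

Suppose that $t_*=0$ and $\lambda<c_0^{1/4}$. Take $t=1/n$, $\rho\in(\lambda^2/\sqrt{c_0},1)$, and $\mathbf A$ of rank one with $a_n=\lambda^2n$. Then
$$n(M_{\mathbf A}-M_\nu)=\frac{a_n}{x-a_n}-\frac n{\sqrt c\,z}$$
is bounded on $\mathcal C_\rho$, and Lemma 4 applies.

Suppose now that $t_*>0$. Then $h\to\infty$, and $c^{-(h-1)}\le n$ gives $t_*\le\sqrt{c_0}$. Fix $t\in(0,t_*)$ and $\rho\in(t/t_*,1)$, so that $t<\rho\sqrt{c_0}$. Take $\mathbf A=\mathbf A_{h-1,1}$, whose rank is at most $r$. On $\mathcal C_\rho$, (2) and (3) give
$$n|M_{\mathbf A}-M_\nu|\le Cn(t/\rho)^{2h}+C.$$
This is bounded, because $n^{1/(2h)}t/\rho\to t/(\rho t_*)<1$.

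We next raise $a_n$ to $x(\rho'/t)$, where $t<\rho'<\rho$. The rank remains at most $r$, and $nM_{\mathbf A}$ changes by $O(1)$ on $\mathcal C_\rho$. So Lemma 4 still applies. The resulting pair has signal share at least $t$, and
$$\frac{\lambda_1(\mathbf X)^2}{\sigma^2}=\frac{(t+\sqrt c\,\rho')(1+\sqrt c\,t/\rho')}{1-t}.$$
Taking $t$ close to $t_*$, and $\rho,\rho'$ close to $1$, proves both lower bounds.

### D. The lower bound of Theorem 3

Assume that $D_n(\tau)$ is bounded along a subsequence. We may take $h$ constant. Since $D_n(1/n)\le2$, we may also assume that $\tau\ge1/n$. Note that $\tau\to0$. We apply Lemma 4 with $t=\tau$ and $\rho=1/2$. On $\mathcal C_{1/2}$ we have $|x|\ge\sqrt c/(3\tau)$ for large $n$. After a further extraction, one of two cases holds.

*Case $\theta\ge24\tau/\sqrt c$.* Take $\mathbf A=\mathbf A_{h,\theta}$ and $\gamma=(1-\theta)/\theta$. On $\mathcal C_{1/2}$ we have $|x|\ge8/\theta$ and $\gamma/|z|\le1/12$, while all $a_i\le4/\theta$. By (2) and (3),
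$$n|M_{\mathbf A}-M_\nu|\le Cn\tau^{2h}(\gamma+\tau)+C\tau/\theta\le CD_n(\tau)+C.$$

*Case $\theta<24\tau/\sqrt c$.* Here $n\tau^{2h-1}\le CD_n(\tau)$. This excludes $h=1$, for which $n\theta\ge cr\to\infty$. Take $\mathbf A=\mathbf A_{h-1,1}$. Then (2) and (3) give $n|M_{\mathbf A}-M_\nu|\le Cn\tau^{2h-1}+C$.

In both cases $\mathcal E(r,\tau)$ is not detectable.

Under the assumptions of Theorem 3.2, the first case holds, $n\theta\to\infty$, and $n\tau^{2h}\gamma\to D\sqrt{2h}$. Moreover $\tau/\gamma$, $\gamma\tau$ and $\tau/\theta$ tend to $0$. The second part of Lemma 4 applies with $k=2h$ and $m=D\sqrt{2h}$, and yields
$$\limsup\mathbb E_0[\mathcal L^2]\le e^{D^2}.\tag{4}$$

## VI. The upper bounds: a test on the singular values

Our tests depend only on the singular values of $\hat{\mathbf Y}=\sqrt n\,\mathbf Y/\|\mathbf Y\|_F$. We may therefore normalize $\|\mathbf X\|_F^2=nt$ and $\sigma^2=1-t$. When $t>0$, we put $\mathbf A=\mathbf X/\sqrt t$.

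### A. A resolvent identity

We use Gaussian integration by parts and the Poincaré inequality, in the manner of [18]. Put
$$x_t=(t+\sqrt c\,z)(1+t\sqrt c/z),\qquad \Delta(z)=\frac1n\operatorname{Tr}(x_t-\mathbf X\mathbf X^*)^{-1}-\frac1{\sqrt c\,(z+t\sqrt c)}.$$
Under $\mathcal H_0$ we have $\Delta=0$. Otherwise $x_t=t\,x(z/t)$ and
$$\Delta(z)=\int\frac{d(\mu_{\mathbf A}-\nu)(a)}{x_t-ta}.\tag{5}$$

Let $|z|>1$ with $\Im z>0$, and let $\zeta$ be the square root of $x$ in the first quadrant. Define
$$\omega_1=\zeta-\sigma^2\,\frac{cM_\nu+1-c}{\zeta},\qquad \omega_2=\zeta-\sigma^2\,\frac{cM_\nu}{\zeta},$$
$$\mathbf Q=\begin{pmatrix}\zeta&-\mathbf Y\\-\mathbf Y^*&\zeta\end{pmatrix}^{-1},\qquad \mathbf Q_0=\begin{pmatrix}\omega_1&-\mathbf X\\-\mathbf X^*&\omega_2\end{pmatrix}^{-1}.$$
Direct computation gives $\omega_1\omega_2=x_t$ and $\omega_2/\zeta=(z+t\sqrt c)/(z+\sqrt c)$. Since $\Im\omega_i\ge\Im\zeta$, both matrices have norm at most $1/\Im\zeta$. Their upper left blocks are $\zeta(x-\mathbf Y\mathbf Y^*)^{-1}$ and $\omega_2(x_t-\mathbf X\mathbf X^*)^{-1}$.

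The traces of the diagonal blocks of $\mathbf Q$, divided by $N$, are $cM_{\mathbf Y}/\zeta$ and $(cM_{\mathbf Y}+1-c)/\zeta$. Integration by parts therefore gives
$$\mathbb E\,\mathbf Q=\mathbf Q_0+\frac{\sigma^2c}{\zeta}\,\mathbf Q_0\,\mathbb E\big[(M_{\mathbf Y}-M_\nu)\mathbf Q\big].\tag{6}$$
Let $\Xi$ be $1/n$ times the trace of the upper left block of $\mathbf Q_0\mathbf Q$. Taking the trace of this block in (6), we get
$$\mathbb E\big[(M_{\mathbf Y}-M_\nu)(1-\sigma^2c\,\Xi)\big]=(1+\sqrt c\,z)(1+t\sqrt c/z)\,\Delta(z).\tag{7}$$

### B. The test

Fix $R>1$, and let $K_n\to\infty$ with $K_n\le\log n$. Define
$$T=n\int_0^\pi\big|M_{\hat{\mathbf Y}}-M_\nu\big|\big(x(Re^{\mathrm i\phi})\big)\,\sin^5\phi\,d\phi.$$
The test $\varphi$ rejects $\mathcal H_0$ if $T>K_n$, or if one of the $n$ singular values of $\hat{\mathbf Y}$ is at distance more than $\epsilon_n$ from $[1-\sqrt c,1+\sqrt c]$. Here $\epsilon_n\to0$ slowly enough for the second event to have vanishing probability under $\mathcal H_0$ [19]. We say that a sequence of pairs $(\mathbf X,\sigma)$ with $\mathbf X\ne0$ *escapes* if the probability that $\varphi$ accepts $\mathcal H_0$ stays bounded away from $0$.

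**Lemma 6.** *The false alarm probability of $\varphi$ tends to $0$. Every escaping sequence satisfies*
$$\lambda_1(\mathbf X)^2\le(\sqrt c+t)(1+\sqrt c\,t)+o(1).\tag{8}$$
*It also satisfies, for large $n$ and all polynomials $f$,*
$$n\Big|\int f\,d(\mu_{\mathbf A}-\nu)\Big|\le CK_n\max_{|z|=R^2/t}|f(x(z))|.\tag{9}$$

*Proof.* For $z=Re^{\mathrm i\phi}$, both $\Im x$ and $\Im\zeta$ are at least $\sin\phi/C$. The Poincaré inequality gives $\operatorname{Var}M_{\mathbf Y}\le Cn^{-2}\sin^{-4}\phi$. The variable $s=\|\mathbf Y\|_F^2/n$ has mean $1$ and variance at most $n^{-2}$, and $|M_{\hat{\mathbf Y}}-M_{\mathbf Y}|\le C|\log s|\sin^{-2}\phi$. Hence, uniformly in $(\mathbf X,\sigma)$,
$$T=\bar T+O_P(1),\qquad \bar T=n\int_0^\pi\mathbb E|M_{\mathbf Y}-M_\nu|\sin^5\phi\,d\phi.$$

Under $\mathcal H_0$ we have $\Xi=M_{\mathbf Z}/(\sqrt c\,(z+\sqrt c))$. With $\bar M=\mathbb EM_{\mathbf Z}$, (7) becomes
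$$(\bar M-M_\nu)(1+z/\sqrt c-\bar M)=\mathbb E(M_{\mathbf Z}-\bar M)^2.$$
As $\Im\bar M\le0$, we get $|\bar M-M_\nu|\le Cn^{-2}\sin^{-5}\phi$. So $\bar T$ is bounded, which proves the first claim.

For an escaping sequence, $\bar T\le2K_n$ eventually. By Gaussian concentration, all the singular values of $\mathbf Y$ are within $o_P(1)$ of $[1-\sqrt c,1+\sqrt c]$. In particular $\lambda_1(\mathbf X)$ is bounded. From (6),
$$\int_0^\pi\Big\|\mathbb E(x-\mathbf Y\mathbf Y^*)^{-1}-\frac{z+t\sqrt c}{z+\sqrt c}\,(x_t-\mathbf X\mathbf X^*)^{-1}\Big\|_2\sin^8\phi\,d\phi\le\frac{CK_n}n.\tag{10}$$

Let $\mathbf e$ be a unit eigenvector of $\mathbf X\mathbf X^*$, with eigenvalue $l$. Extract a subsequence along which $t$, $l$ and the mean spectral measure of $\mathbf Y\mathbf Y^*$ at $\mathbf e$ converge. The limit measure $\mu$ is carried by the limiting support of $\nu$. By (10), the limiting quantities satisfy
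$$(x_t-l)(z+\sqrt c)\int\frac{d\mu(a)}{x-a}=z+t\sqrt c$$
on the half circle, and hence on all of $|z|>1$ by analyticity. The right side does not vanish there, so $x_t(z)\ne l$ for $|z|>1$. All the eigenvalues of $\mathbf X\mathbf X^*$ are thus within $o(1)$ of $[x_t(-1),x_t(1)]$. This proves (8).

It follows that, for large $n$, $\Delta$ is analytic on $|z|\ge R$ and vanishes at infinity. Taking normalized traces in (10), and using $M_\nu/x=1/(\sqrt c\,(z+\sqrt c))$, we get
$$\int_0^\pi|\Delta(Re^{\mathrm i\phi})|\sin^8\phi\,d\phi\le CK_n/n.$$
The same bound holds on the lower half circle by conjugation. Cauchy's formula for $(1-R^2/z^2)^8\Delta(z)$ then gives $|\Delta|\le CK_n/n$ on $|z|=R^2$. Finally, by (5),
$$\int f\,d(\mu_{\mathbf A}-\nu)=\frac1{2\pi\mathrm i}\oint_{|z|=R^2}f(x_t/t)\,\Delta(z)\,dx_t,$$
and (9) follows. ∎

### C. Use of the rank constraint

The rank constraint means that $\mu_{\mathbf A}(\{0\})\ge d/n$. We apply (9) to the squares of the polynomials
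$$\Pi_{k,\beta}=\sum_{j<k}\pi_j(0)\pi_j+\beta\,\pi_k(0)\pi_k.$$
They satisfy $\Pi_{k,\beta}(0)=H_k+\beta c^{-k}$ and $\int\Pi_{k,\beta}^2\,d\nu=H_k+\beta^2c^{-k}$.

*Upper bounds of Theorem 2.* We may assume that $t_*<1$. Take $f=\Pi_{h+1,1}^2$. Since $n/d<H_{h+1}$,
$$\int f\,d(\mu_{\mathbf A}-\nu)\ge H_{h+2}^2/H_{h+1}-H_{h+2}\ge c^{-h-1}.$$
On $|z|=R^2/t$ we have $|f|\le4(h+2)^4c^{-h-1}(R^2/t)^{2h+2}$. So every escaping sequence of rank at most $r$ satisfies
$$n\le CK_n\,h^4\,(R^2/t)^{2h+2}.$$
Suppose that $t/R^2\ge t''>t'>t_*$ along a subsequence, with $t',t''$ fixed. Then $2h\le\log n/\log(1/t')$ eventually. The right side is at most $C(\log n)^5n^{\log t''/\log t'}=o(n)$, a contradiction.

Hence $\limsup t\le R^2t_*$. Let $\tau>t_*$ and $\lambda>\lambda_*$. For $R$ close enough to $1$, this bound and (8) show that no sequence in $\mathcal E(r,\tau)$ or $\mathcal S(r,\lambda)$ escapes. Theorem 2 is proved.

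*Upper bound of Theorem 3.1.* Now $h$ is bounded. Take $R=2$, $\Pi=\Pi_{h,\theta}$ and $f(a)=\Pi(a)^2(1-ta/5)$. For an escaping sequence, $f\ge0$ on the support of $\mu_{\mathbf A}$ by (8). By (1), $\Pi(0)=n/d\ge1$. Expanding $\Pi$ in $U_0,\dots,U_h$ then shows that $\int a\,\Pi^2d\nu\ge1/C$. Therefore
$$\int f\,d(\mu_{\mathbf A}-\nu)\ge\theta(1-\theta)c^{-h}+t/C\ge(\theta+t)(1-\theta+t)/C'.$$
On $|z|=4/t$ we have $|f|\le C(\theta+t)^2t^{-2h}$. So (9) gives
$$D_n(t)\le CK_n.\tag{11}$$
If $D_n(\tau)\to\infty$, choose $K_n=\min(\sqrt{D_n(\tau)},\log n)$. Then no sequence in $\mathcal E(r,\tau)$ escapes. With Section V-D, this proves Theorem 3.1.

## VII. The exact risk: a Chebyshev statistic

Let $\Gamma_k$ be the polynomial such that $\Gamma_k(x(z))-z^k-z^{-k}$ is constant and $\int\Gamma_k\,d\nu=0$. We use the following central limit theorem [15], [19]: for fixed $k\ge1$, the variable $\operatorname{Tr}\Gamma_k(\mathbf Z\mathbf Z^*)$, centered at its mean, converges in law to $\mathcal N(0,k)$. Put $\delta_j=\int a^j\,d(\mu_{\mathbf A}-\nu)$, with $\delta_j=0$ under $\mathcal H_0$.

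**Lemma 7.** *Fix $k\ge2$. Under $\mathcal H_0$, and for every escaping sequence such that $K_n\sqrt t\to0$,*
$$\operatorname{Tr}\Gamma_k(\hat{\mathbf Y}\hat{\mathbf Y}^*)-n\,c^{-k/2}t^k\delta_k\ \Longrightarrow\ \mathcal N(0,k).$$

*Proof.* We treat in turn the fluctuations, the normalization and the mean.

The gradient in $\mathbf Z$ of $\operatorname{Tr}\Gamma_k(\mathbf Y\mathbf Y^*)-\operatorname{Tr}\Gamma_k(\mathbf Z\mathbf Z^*)$ has Frobenius norm at most $C(1+\|\mathbf Z\|_2)^{2k}\sqrt{nt}$. By the Poincaré inequality, this difference has variance $O(t)$. The fluctuations are thus those of the null case.

Replacing $\mathbf Y$ by $\hat{\mathbf Y}$ changes the trace by $-n(s-1)\int a\,\Gamma_k'(a)\,d\nu+o_P(1)$, where $s=\|\mathbf Y\|_F^2/n$. The integral vanishes, because $\Gamma_k'$ is a multiple of $U_{k-1}$.

For the mean, we expand (7) in powers of $1/z$. The following estimates hold for each fixed coefficient. By (5), $\Delta=\sum_jt^j\delta_jx_t^{-j-1}$, and $t^j\delta_j=O(K_n/n)$ by (9). The coefficients of $M_{\mathbf Y}$ have variance $O(n^{-2})$. Those of $\Xi$ are bounded in $L^2$, and $\Xi$ has no constant term. Induction on the order in (7) gives $M_{\mathbf Y}-M_\nu=O(K_n/n)$ in $L^2$, and likewise $M_{\mathbf Z}-M_\nu=O(1/n)$.

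Since $\|\mathbf X\|_F=\sqrt{nt}$, replacing $(\mathbf X,t)$ by $(0,0)$ changes $\Xi$ by $O(\sqrt t)$ in $L^2$. Hence
$$1-\sigma^2c\,\Xi=1-\frac{\sqrt c\,M_\nu}{z+\sqrt c}+O\Big(\sqrt t+\frac1n\Big)=\frac{z^2-1}{z(z+\sqrt c)}+O\Big(\sqrt t+\frac1n\Big).$$
Inserting this in (7), we obtain
$$\frac{z\,x'(z)}{x(z)}\,\mathbb E[M_{\mathbf Y}-M_\nu]=\sum_jt^j\delta_j(\sqrt c\,z)^{-j}+o(1/n).$$
By the residue formula, the coefficient of $z^{-k}$ on the left is $\frac1n\mathbb E\operatorname{Tr}\Gamma_k(\mathbf Y\mathbf Y^*)$. ∎

*Proof of Theorem 3.2.* We may take $h$ constant. Put $\gamma=(1-\theta)/\theta$, $R=2$, $K_n=\min(\sqrt{\theta/\tau},\log n)$, and
$$S=\operatorname{Tr}\Gamma_{2h}(\hat{\mathbf Y}\hat{\mathbf Y}^*)/\sqrt{2h}.$$

Consider an escaping sequence in $\mathcal E(r,\tau)$. By (11), $t^{2h+1}\le CK_n/n$, so Lemma 7 applies. Since $n\tau^{2h}\gamma\to D\sqrt{2h}$ and $t\ge\tau$, (9) gives $|\delta_j|\le CK_n\gamma\tau^{2h-j}$. The leading coefficient of $\Pi_{h,\theta}^2$ is $\theta^2c^{-2h}$, the next one is $O(\theta)$, and the others are bounded. Therefore
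$$\theta(1-\theta)c^{-h}\le\int\Pi_{h,\theta}^2\,d(\mu_{\mathbf A}-\nu)\le\theta^2c^{-2h}\delta_{2h}+CK_n\gamma(\theta\tau+\tau^2).$$
As $K_n\tau/\theta\to0$, this gives $c^{-h}\delta_{2h}\ge\gamma(1-o(1))$. By Lemma 7, there is a deterministic sequence $\xi_n$ such that
$$S-\xi_n\Longrightarrow\mathcal N(0,1),\qquad\liminf\xi_n\ge D.\tag{12}$$

Consider the test that rejects when $\varphi$ does or when $S>D/2$. Its false alarm probability tends to $\Phi(-D/2)$. Any sequence that it misses with probability bounded away from $0$ escapes $\varphi$. By (12), its worst missed detection probability is at most $\Phi(-D/2)+o(1)$. This is the upper bound.

For the lower bound, we use a variance comparison in the spirit of [20], [6]. Take the pair that satisfies (4). Since $\mathbb E_0[\mathcal L^2]$ is bounded, this pair escapes and $S$ is tight under it. Along a subsequence, $\xi_n\to\xi\ge D$, and $(\mathcal L,S)$ converges in law under $\mathcal H_0$ to some $(\mathcal L_\infty,S_\infty)$. Uniform integrability and (12) give
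$$\mathbb E[\mathcal L_\infty\mid S_\infty]=e^{\xi S_\infty-\xi^2/2}.$$
The right side has second moment $e^{\xi^2}\ge e^{D^2}$, while $\mathbb E[\mathcal L_\infty^2]\le e^{D^2}$ by (4). Hence $\xi=D$ and $\mathcal L_\infty=e^{DS_\infty-D^2/2}$. The risk is at least $\mathbb E_0[\min(1,\mathcal L)]$, which tends to $2\Phi(-D/2)$. ∎

## Appendix

We prove Lemma 4. Fix $\rho<\rho_1<\rho_2<1$. Choose $\epsilon>0$ such that $(1+\epsilon)\rho_1\le\rho_2$ and $\rho/t\ge(1+\epsilon)/\sqrt c$ for large $n$.

**Two estimates on Laguerre polynomials.** The recurrence is
$$\sqrt{(i+1)(i+1+\alpha)}\;\ell_{i+1}=(Nx-2i-\alpha-1)\,\ell_i-\sqrt{i(i+\alpha)}\;\ell_{i-1}.$$
Let $\mathbf J$ be the Jacobi matrix of $\ell_0,\dots,\ell_{n-1}$. It is the Gram matrix of a bidiagonal matrix whose two diagonals are bounded by $1$ and $\sqrt c$. So its spectrum, and the zeros of $\ell_i$ for $i\le n$, lie in $\mathcal I=[0,(1+\sqrt c)^2]$.

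Put $M_\ell=x\ell_n'/(n\ell_n)$. We claim that for some $\epsilon'>0$, for large $n$, and uniformly in $|z|\ge(1+\epsilon)/\sqrt c$,
$$n|M_\ell-M_\nu|\le C/|z|,\tag{13}$$
$$|\ell_{i+j}(x)|\le C\big((1+\epsilon)|z|\big)^j|\ell_i(x)|\quad\text{for }(1-\epsilon')n\le i\le n,\ j\ge0.\tag{14}$$

The Laguerre equation $(x\ell_n')'+(\alpha-Nx)\ell_n'+nN\ell_n=0$ can be written
$$c\,(M_\ell-M_\nu)(M_\ell-1-z/\sqrt c)=-xM_\ell'/N.$$
The $M_\ell$ form a normal family off $\mathcal I$, with $M_\ell(\infty)=1$. Every limit must therefore cancel the first factor. The second factor is then bounded away from $0$, and $xM_\ell'=O(1/|z|)$. This proves (13).

For (14), put $y_i=(Nx-2i-\alpha)/\sqrt{i(i+\alpha)}$, so that $y_n=z+1/z$. The set of $x$ for which $y_i\in[-2,2]$ is the interval with endpoints $(\sqrt{i+\alpha}\pm\sqrt i)^2/N$, and it grows with $i$. Hence, for $i\ge n$, $y_i$ lies in the convex hull of $y_n$ and $[-2,2]$. For $(1-\epsilon')n\le i\le n$, we have $|y_i-y_n|\le C\epsilon'|z|$. If $\epsilon'$ is small, each of these $y_i$ can thus be written $w+1/w$ with $1\le|w|\le(1+\epsilon/2)|z|$.

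The powers of $\mathbf G_i=\begin{pmatrix}y_i&-1\\1&0\end{pmatrix}$ have Chebyshev polynomials as entries. So
$$\|\mathbf G_i^L\|_2\le2(L+1)\big((1+\epsilon/2)|z|\big)^L\le\tfrac12\big((1+\epsilon)|z|\big)^L$$
for a fixed large $L$. The $L$ consecutive transfer matrices of the recurrence starting at index $i$ all equal $\mathbf G_i+O(|z|/n)$. For large $n$, their product has norm at most $((1+\epsilon)|z|)^L$. Finally, interlacing gives $|\ell_{i-1}/\ell_i|\le1/\operatorname{dist}(x,\mathcal I)$ for $i\le n$. This proves (14).

**The norm of $P$.** We show that
$$\log\|P\|=o\big(n\log(1/t)\big).\tag{15}$$
The squared leading coefficient of $P$ is $N^{2n}\alpha!/(n!\,N!)$. Using $j!\ge(j/e)^j$, we get $1\le\|P\|^2\le N\int_0^\infty e^{N\Psi_{\mu_{\mathbf A}}(x)}dx$, where
$$\Psi_\mu(x)=1+c-c\log c+(1-c)\log x-x+2c\int\log|x-a|\,d\mu(a).$$
Jensen's inequality and $\|\mathbf A\|_F^2\le Cn$ give $\Psi_{\mu_{\mathbf A}}\le C-x/2$. This proves (15) when $t_0=0$.

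When $t_0>0$, the $a_i$ are bounded and the moments of $\mu_{\mathbf A}-\nu$ tend to $0$. Bounding $|x-a|$ by $|x+\mathrm i\eta-a|$, and then letting $\eta\to0$, gives $\Psi_{\mu_{\mathbf A}}\le\Psi_\nu+o(1)$ uniformly on bounded sets. Moreover,
$$\int\log(x-a)\,d\nu(a)=\log(\sqrt c\,z)+\frac1{\sqrt c\,z}-\frac{1-c}c\log(1+\sqrt c/z).$$
It follows that $\Psi_\nu=0$ on the support of $\nu$, and that $\Psi_\nu'(x)=\sqrt c\,(1/z-z)/x$ elsewhere on $(0,\infty)$. Hence $\Psi_\nu\le0$ and $\log\|P\|=o(n)$.

**The bound on $\mathbf B$.** Let $F=P/\ell_n$. Then $F(\infty)=1$ and $xF'/F=n(M_{\mathbf A}-M_\ell)$. By (13) and the Schwarz lemma, the latter is $O(1/(t|z|))$ on and outside $\mathcal C_\rho$. Integrating from infinity gives $|\log F|\le C$ there. With (14), we obtain
$$|\ell_{n+p}/P|\le C(\rho_2/t)^p\quad\text{on }\mathcal C_\rho\cup\mathcal C_{\rho_1}.$$
These two ellipses surround $\mathcal I$. Their lengths and their mutual distance are of order $1/t$. With $\mathcal C$ equal to either of them, Hermite's interpolation formula reads
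$$V_p(x)=\ell_{n+p}(x)\,\mathbb I_{x\text{ inside }\mathcal C}+\frac{P(x)}{2\pi\mathrm i}\oint_{\mathcal C}\frac{\ell_{n+p}(y)}{P(y)}\frac{dy}{x-y}.\tag{16}$$
Using for each $x$ the ellipse farther from it, we get $\|V_p\|\le C\|P\|(\rho_2/t)^p$. Since $\sum_qb_{pq}^2=\|V_p\|^2$, (15) gives
$$\sum_{p\ge0}\ \sum_{q+1>\epsilon'n}B_{pq}^2\le C\,t^{2\epsilon'n}\|P\|^2\to0.\tag{17}$$

Now let $q+1\le\epsilon'n$ and $i=n-1-q$. The recurrence gives $b_{pq}=V_p(\mathbf J)_{i0}$ and $(x-\mathbf J)^{-1}_{i0}=(x-\mathbf J)^{-1}_{ii}/\ell_i(x)$. By (16),
$$b_{pq}=\frac1{(2\pi\mathrm i)^2}\oint_{\mathcal C_{\rho_1}}\oint_{\mathcal C_\rho}\frac{\ell_{n+p}(y)}{\ell_n(y)}\,\frac{F(x)}{F(y)}\,\frac{\ell_n(x)}{\ell_i(x)}\,(x-\mathbf J)^{-1}_{ii}\,\frac{dy\,dx}{x-y}.\tag{18}$$
The resolvent entry and $1/(x-y)$ are both $O(t)$. So (14) yields
$$|B_{pq}|\le C\rho_2^{\,p+q+1}.\tag{19}$$
By (17) and (19), $\|\mathbf B\|_F$ is bounded. Lemma 1 gives $\mathbb E_0[\mathcal L^2]\le\exp\|\mathbf B\|_F^2$, which is the first assertion.

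**The limit.** Under the additional assumption, $F(x(u/t))\to F_\infty(u)=\exp(-mu^{-k}/k)$ uniformly on $|u|\ge\rho$. In (18), put $y=x(u/t)$ and $x=x(v/t)$. For fixed $p$ and $q$,
$$t^p\,\frac{\ell_{n+p}(y)}{\ell_n(y)}\to u^p,\qquad t^{q+1}\,\frac{\ell_n(x)}{\ell_i(x)}\to v^{q+1},\qquad x\,(x-\mathbf J)^{-1}_{ii}\to1.$$
Write $1/F_\infty(u)=\sum_j\mathsf h_ju^{-j}$ and $F_\infty(v)=\sum_j(-1)^j\mathsf e_jv^{-j}$. Then
$$B_{pq}\to\frac1{(2\pi\mathrm i)^2}\oint_{|v|=\rho_1}\oint_{|u|=\rho}u^pv^q\,\frac{F_\infty(v)}{F_\infty(u)}\,\frac{du\,dv}{v-u}=(-1)^q\sum_{j=0}^q(-1)^j\,\mathsf h_{p+1+j}\,\mathsf e_{q-j}.$$
The last sum is the hook Schur function $s_{(p|q)}$, for the specialization in which the $k$-th power sum equals $m$ and the others vanish [21, §I.3].

By (17) and (19), the convergence of $\mathbf B$ holds in Frobenius norm. So $\det(\mathbf I+\mathbf B^T\mathbf B)$ converges to the sum of the squared minors of the limit. By Giambelli's formula, these minors are, up to sign, the Schur functions $s_\mu$, each partition $\mu$ occurring once. Cauchy's identity [21, §I.4] gives $\sum_\mu s_\mu^2=e^{m^2/k}$, and Lemma 1 concludes. ∎
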